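# On the Convergence of the Highest Cumulative Reward Rule: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shoham and Tennenholtz showed that randomly paired agents who follow the *highest cumulative reward* (HCR) rule in a social agreement game eventually adopt a stable convention, and a rational one if any exists. We give a short, self-contained proof. It rests on one observation: if an agent is left idle for long enough, its last game alone determines its action. The proof covers all social agreement games in two cases. It applies to any society of $n\ge4$ agents who update at every iteration and remember the latest $m\ge3$ iterations. The original assumptions that $m$ is at least $n$, that $m$ is large relative to the payoffs, and that the payoffs are finite decimals are not needed.

## 1 Introduction

Agents who share an environment often do best by behaving alike, and often nobody is in a position to tell them how. They must then arrive at a common behavior through their own encounters. Shoham and Tennenholtz [6] proposed a simple rule for this purpose: use the action that has earned the most in the recent past. Their convergence theorem (Theorem 1 in the manuscript of [6], whose numbering we follow) says that this rule produces a convention in a class of games that includes a coordination game and a prisoner's dilemma.

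As in [6], it is enough to find, from every state, one sequence of meetings that produces a convention. The difficulty is memory. Two agents who agree now may disagree later, merely because an old payoff has been forgotten. The original proof builds separate sequences for two sign patterns of the payoffs, and leaves the others to the reader.

In outline, our argument is as follows.

- An agent who plays a game and is then left idle ends up keeping its action if that game paid a positive amount, and changing it otherwise. Its earlier history is irrelevant.
- Among any three agents, two agree. By the first item, they can be turned into a stable pair, whatever the game and the history.
- The remaining agents are then converted one at a time. A single comparison of two payoffs tells us how.

Sections 2 and 3 give the model and the theorem, and Section 4 discusses earlier work. The complete proof is in the Appendix.

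## 2 Games and conventions

The definitions in this section are those of [6].

**Definition 1 [social agreement game]:** Consider a symmetric two-person game with actions $a,b$ and payoff matrix

$$\begin{pmatrix} x,x & u,v\\ v,u & y,y\end{pmatrix}.$$

Thus $a$ earns $u$ against $b$, and $b$ earns $v$ against $a$. It is a *social agreement game* if all four payoffs are nonzero, $\max(x,y)>0$, $\min(u,v)<0$, and $x=y$ whenever both are positive.

We call an action *good* if it earns a positive payoff against itself. At least one action is good, and every good action earns $\max(x,y)$ against itself. Exchanging the names of the actions exchanges $x$ with $y$ and $u$ with $v$, and preserves the definition.

**Definition 2 [rational convention]:** A *convention* restricts all agents to one action. Its *value* is the payoff of that action against itself. It is *rational* if its value exceeds the maximin value

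$$\mu=\max\{\min(x,u),\ \min(v,y)\}.$$

**Example 1 [coordination]:** Take $x=y=1$ and $u=v=-1$. Then $\mu=-1$, and both conventions are rational.

**Example 2 [cooperation]:** Take $x=1$, $y=-2$, $u=-3$, $v=3$. This is a prisoner's dilemma in which $a$ is cooperation. Here $\mu=-2$, and only the convention $a$ is rational.

## 3 Stochastic play and emergent conventions

### 3.1 The HCR process

**Definition 3 [HCR process]:** Each of $n$ agents *holds* an action, chosen arbitrarily at the start. At each iteration a pair of agents is drawn uniformly and independently of the past. The two *meet*: they play one game, using the actions they hold. Every agent then computes, for each action, the total payoff it has earned with that action in the latest $m$ iterations (its *window*). It switches if and only if the total for the other action is strictly larger. An empty total is $0$.

Note that the window counts iterations of the whole system, and that idle agents update too. This is the model of the theorem in [6]; see Definition 7, the opening of Section 4.1, and the Appendix there.

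### 3.2 Reaching a convention

The phrase "a convention is reached" is left informal in [6]. It cannot mean that all agents happen to hold the same action at some moment, since such agreement need not last.

**Example 1 (cont.):** Let agents 1, 2, 4 hold $a$, let agent 3 hold $b$, and let $m\ge3$. After the meetings $\{1,2\}$ and $\{1,3\}$, all four hold $a$. If agents 2 and 4 now meet $m-1$ times, agent 1 remembers only its loss, and switches to $b$.

We therefore ask that the memories agree as well.

**Definition 4 [reaching a convention]:** The system is *in the convention $s$* if every agent holds $s$, and both players played $s$ in each of the latest $m$ iterations.

This condition implies unanimity. Conversely, if all agents hold $s$ from some time on, the condition is met $m$ iterations later. So no lasting agreement is excluded.

### 3.3 The convergence theorem

**Theorem 1:** Consider the HCR process for any social agreement game, with $n\ge4$, $m\ge3$, and arbitrary initial actions.

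1. For every $\epsilon>0$ there is a number $\mathcal M$, depending only on $n,m,\epsilon$, such that after $\mathcal M$ iterations the system is in a convention with probability greater than $1-\epsilon$.
2. A convention that has been reached is never left.
3. Its value is at least the maximin value.
4. If the game has a rational convention, the convention reached is rational.

These are the four conclusions of the theorem in [6]. That theorem assumes $m\ge n\ge4$, among other things, so it is contained in Theorem 1.

**Corollary 1:** For $n\ge4$ and $m\ge3$, HCR leads with probability one to a rational convention in Example 1, and to universal cooperation in Example 2.

Some lower bound on $m$ is necessary. In Example 1 with $m=1$, two players who agree keep their actions and two who disagree exchange them, so the number of agents holding $a$ never changes. We make no claim about $m=2$ or $n\le3$.

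## 4 Discussion and related work

The closest work is the original proof [6], and we know of no other proof of the general theorem. We take several ideas from it:

- exhibiting a sequence of meetings that has positive probability;
- letting one pair meet until everyone else forgets;
- using a member of that pair to convert other agents;
- in the cooperation game, letting a defector create a second defector, so that the two can return to cooperation together.

The passage from finite paths to almost sure convergence is standard, and appears for example in Young's work on conventions [7].

The simplification comes from two changes. The first is Lemma 1, which holds after an arbitrary history. It gives a stable pair by the pigeonhole principle, in the same way for every game, and it lets us ignore the memory of any agent who is about to be left idle. The second is to distinguish games by whether $u\ge v$. With $x>0$ there are six possible sign patterns for $(y,u,v)$, of which [6] writes out two. Our two cases cover all six.

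This comparison of $u$ and $v$ also removes the need for a long memory. If two agents disagree twice in a row, with their roles exchanged, then each has earned $u$ with $a$ and $v$ with $b$. They now have the same evidence about which action loses less.

The behavior in Lemma 1 is the *win-stay, lose-shift* or Pavlov rule of Nowak and Sigmund [5], which is HCR with $m=1$. Its dynamics for the prisoner's dilemma on graphs, motivated by the work of Shoham and Tennenholtz, were studied by Kittock [3], Dyer et al. [1], and Mossel and Roch [4]. Istrate, Marathe and Ravi [2] study these dynamics under chosen schedules, and use the fact that a pair who meet twice end up cooperating. In these dynamics only the last game matters by definition. Lemma 1 recovers that property for any $m$, at the price of waiting.

Our argument gives only an exponential bound on $\mathcal M$. It does not address the efficiency questions of [6].

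## 5 Summary

Under HCR, an idle agent is eventually governed by its last game. This observation and one comparison of payoffs prove the convergence theorem of Shoham and Tennenholtz for every social agreement game, with at least four agents and a window of at least three iterations.

## Appendix: Proofs

We write an agent's totals as (total for $a$, total for $b$). An agent is *blank* if it has not played in the latest $m$ iterations. An *anchor* is a pair of agents who have played the same good action against each other in each of the latest $m$ iterations. When there is an anchor, all other agents are blank.

The following is immediate from Definition 3.

$(*)$ *An agent does not switch if all the payoffs it remembers are positive and were earned with the action it holds.*

In particular, blank agents keep their actions while idle. The members of an anchor keep theirs while idle or meeting each other. Two blank agents holding the same good action become an anchor by meeting $m$ times.

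**Lemma 1 [the last game decides]:** Suppose that an agent plays a game and is idle for the next $m$ iterations. Whatever its earlier history, it then holds the action it played if the payoff was positive, and the other action if the payoff was negative.

**Proof:** After $m-1$ idle iterations, that game is the only one it remembers. The total for the action played is the nonzero payoff, and the other total is $0$, so HCR selects the stated action. One iteration later the agent is blank and does not switch. ∎

**Lemma 2:** Let $n\ge4$ and $m\ge3$. After any history, some sequence of at most $L=(n+2)(m+3)$ meetings puts the system in a convention.

**Proof:** *Creating an anchor.* Choose two agents $p,q$ who hold the same action. Let them meet once, and then let two other agents meet $m$ times. By Lemma 1, $p$ and $q$ now hold the same good action: if the action they played was not good, both have moved to the other one. They are also blank, so $m$ further meetings make them an anchor. Name their action $a$, so that $x>0$.

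*Removing dissenters.* Call the agents who hold $b$ *dissenters*. If there are none, the system is in the convention $a$. Otherwise pick a dissenter $k$, who is blank, and run a *round*:

> Let $k$ meet a chosen partner until they play the same action in some game. Then let $p$ meet $q$, $m$ times.

Agents who take no part in the round keep their actions.

**Case 1: $u\ge v$.** Then $v<0$. Choose $p$ as the partner. In the first game $k$ earns $v$ and switches to $a$, while the totals of $p$ become $(u+(m-1)x,\ 0)$.

- If $u+(m-1)x\ge0$, then $p$ keeps $a$, and the second game is $(a,a)$. For the rest of the round the totals of $p$ are $(u+(m-1)x,\ 0)$ or $(mx,\ 0)$, so it never switches.
- Otherwise $p$ switches to $b$. The second game leaves $k$ with totals $(u,\ v)$ and $p$ with totals $(u+(m-2)x,\ v)$. Since $u\ge v$ and $m\ge3$, both now hold $a$, and the third game is $(a,a)$. Moreover, $p$ does not switch again. As long as it remembers the payoff $u$, it also remembers the later payoff $v\le u$. After that, its total for $a$ is positive and its total for $b$ is at most $0$.

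Either way the round restores the anchor, and $k$ holds $a$ by Lemma 1. There is one dissenter fewer, and repeating the round gives the convention $a$.

**Case 2: $u<v$.** Then $u<0$. Choose as the partner an agent $l\notin\{p,q,k\}$, who is blank. We claim that the action on which $k$ and $l$ agree is $b$. This is clear if $l$ holds $b$. If not, $l$ earns $u$ in the first game and switches to $b$. If $v>0$, then $k$ keeps $b$. If $v<0$, then $k$ switches, and the second game leaves both agents with totals $(u,v)$, so both hold $b$. This proves the claim.

The round restores the anchor by $(*)$, and Lemma 1 applies to the final game $(b,b)$ between $k$ and $l$.

- If $y<0$, both end up holding $a$. There are fewer dissenters, and repeating the round gives the convention $a$.
- If $y>0$, both end up blank and holding the good action $b$. Let them meet $m$ times, so that they become the anchor. Exchanging the names of the actions exchanges $u$ and $v$, and Case 1 finishes the proof.

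In total we use at most $3m+1$ meetings to create anchors, and at most $n-1$ rounds of at most $m+3$ meetings each. The sum is at most $L$. ∎

**Proof of Theorem 1:** Suppose the system is in the convention $s$. A player of the latest game has played only $s$ against $s$ within its window, and has not switched. Hence $s$ is good. By $(*)$, nobody switches after the next meeting, whichever pair is drawn. This proves part 2.

Since $s$ is good, its value is $\max(x,y)$. This is at least $\mu$, and at least the value of any other convention. Parts 3 and 4 follow.

Finally, after any history, the next meetings follow the sequence of Lemma 2 with probability at least $\delta=n^{-2L}$. By part 2, the probability of not being in a convention after $rL$ iterations is therefore at most $(1-\delta)^r$. Choose $r$ with $(1-\delta)^r<\epsilon$ and put $\mathcal M=rL$. This proves part 1. ∎
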